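\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Model-Free Control of Nonlinear Systems in Time-Varying Lipschitz Constraint Sets under the Exact Feasibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much must be known about a nonlinear system in order to enforce hard time-varying state constraints. The input and the disturbance take values in compact sets, and the state is measured exactly. The constraint set is bounded over bounded time intervals and has a uniformly Lipschitz boundary. One switching controller is built from the constraint set and the input set alone. For every locally Lipschitz system, and more generally under Osgood's condition, it keeps all interior initial states strictly inside for all time if and only if controllers that know the system can approximately enforce the constraints from all those states. No safety margin, known Lipschitz constant or control direction is required, and the input need not enter affinely. Neither Osgood's condition nor the Lipschitz boundary can be dropped: the result fails for every concave non-Osgood modulus and for H\"older boundaries of every exponent below one. For locally Lipschitz systems, convex input sets, and constraints that are convex in suitable error coordinates, the same equivalence is obtained with a continuous controller that has one state and measures one barrier value.
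\end{abstract}

\section{Introduction}

Controllers for physical systems have to respect state constraints even when the dynamics are poorly known. The Barrier Lyapunov Function (BLF) \cite{tee} is a standard tool for the constraints, and the Nussbaum gain \cite{nussbaum} for an unknown control direction. Mishra and Verma \cite{mv} combine the two with a neural network and a disturbance observer. Their plant is an integrator chain with unknown drift, unknown gain and time-varying constraints. They assume that a lumped signal containing the input is bounded, and they leave the feasibility condition for later work. Behind this lies a general question: \emph{is the feasibility condition for an unknown system more restrictive than the one for a known system?}

For a known system the condition is classical. At every boundary point and for every outward normal, some input must prevent outward motion whatever the disturbance does \cite{nagumo,ks,card}. Equality is allowed. It is the typical case on parts of the boundary of a largest safe set, and there any trial of a wrong input causes a loss that may never be recovered.

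Results for unknown systems ask for more or guarantee less. Prescribed performance and funnel controllers \cite{br,bir} rely on a high-gain property. The model-free control barrier functions of \cite{lanza1,lanza2} concern funnel-shaped sets and a sign-definite input gain. Methods that learn along one trajectory use Lipschitz bounds or partial knowledge of the input matrix \cite{verginis,ray,dicbf}. Extremum seeking tolerates unknown directions and gives practical stability or safety \cite{sk,wks,lu}. Closest to the present work is the theory of games with functionally constrained disturbances \cite{kry,gs}. There, short test inputs recover the performance of a controller that sees the disturbance, for a known model, on a finite horizon, in the limit of vanishing step size.

The contributions of this paper are as follows. Input and disturbance sets are compact throughout.
\begin{enumerate}
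\item For constraint sets with uniformly Lipschitz boundary and systems with an Osgood modulus, the two feasibility conditions coincide. One controller serves every system for which the set can be enforced from all interior states (Theorem 1).
\item For locally Lipschitz systems with a convex input set, and constraint sets that are convex in error coordinates, this is achieved by a closed-form controller with one state and one scalar measurement (Theorem 2). The sets used in BLF backstepping are of this kind.
\item The regularity assumptions of Theorem 1 are sharp among concave moduli and among H\"older boundaries (Theorem 3).
\end{enumerate}

Several ingredients are borrowed. Aiming at a nearest point is due to Krasovskii \cite{ks}. Exhaustive search and switching on small error thresholds go back to \cite{mart,md}. Inner approximations of a constraint set are used in \cite{crs} under a strict inward condition. Feeding a measured value into the phase of a periodic function appears in \cite{ku,drak,sk}. What is new, to our knowledge, is exact constraint satisfaction on an infinite horizon with neither a model nor a margin.

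Section \ref{s2} states the problem. Section \ref{s3} approximates the constraint set from inside, and Section \ref{s4} designs the two controllers. Section \ref{s5} contains the theorems. Section \ref{s6} treats the system of \cite{mv}, and Section \ref{s7} concludes.

\section{System Description and Problem Statement}\label{s2}

We study the system
\begin{equation}\label{sys}
\dot x=F(t,x,u,w),\qquad x\in\R^n,\quad u\in U,\quad w\in W,
\end{equation}
where $U$ and $W$ are nonempty compact subsets of Euclidean spaces and the disturbance $w$ is measurable. Write $p=(t,x)$ and $\hat F=(1,F)$, so that $\dot p=\hat F(p,u,w)$.

The constraint is $p(t)\in K$. The set $K\subset\R^{1+n}$ is closed, and its part over each bounded time interval is bounded. Its interior is $K^\circ$. The closed unit ball is $\B$, and $a_+=\max\{a,0\}$.

\textit{Problem Statement:} Given only $K$ and $U$, design a controller that keeps $p(t)$ in $K^\circ$ for all time, for every pair $(F,W)$ for which $K$ can be enforced at all.

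\textit{Assumption 1:} $F$ is continuous. On every compact set of points $p$ there is a nondecreasing function $\varpi$, positive on $(0,\infty)$, such that
\begin{gather}
|F(p,u,w)-F(p',u',w)|\le\varpi(|p-p'|+|u-u'|),\notag\\
\int_0^1\frac{dr}{\varpi(r)}=\infty .\label{osg}
\end{gather}

This is Osgood's condition. It gives uniqueness of solutions, and it holds if $F$ is locally Lipschitz in $(p,u)$ uniformly in $w$. In that case we call the system \emph{locally Lipschitz}.

When a bounded time interval is fixed, $M\ge1$ and $\varpi$ denote a bound for $|\hat F|$ and a modulus on the part of $K$ over that interval, enlarged by $1$ at both ends. They are never known to the controller.

The first controller uses Assumption 2, and the second uses Assumption 3 instead.

\textit{Assumption 2:} There are constants $A\ge1$, $c\in(0,1]$, $\eta_0>0$ and a $C^1$ vector field $X$ on $\R^{1+n}$, with $|X|\le1$ and $\|DX\|\le A$, such that
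\begin{equation}\label{cone}
p+\eta X(p)+c\eta\B\subset K\qquad\forall p\in K,\ \eta\in(0,\eta_0].
\end{equation}

\textit{Remark 1:} This holds for the closure of any domain with uniformly Lipschitz boundary. In each boundary chart, $K$ is an epigraph in some unit direction $e_i$, so small translations along $e_i+c\B$ keep its points in $K$. Use $e_0=0$ for the interior, and put $X=\sum\chi_ie_i$ for a partition of unity with bounded overlap and bounded gradients. Successive translations by $\eta\chi_i(p)(e_i+cv)$, $v\in\B$, give (\ref{cone}).

\textit{Assumption 3:} $U$ is convex and $K=Z^{-1}(\C)$. Here $\C\subset\R^l$ is compact and convex, with $2r\B\subset\C\subset R\B$ for some $r,R>0$. The map $Z:\R^{1+n}\to\R^l$ has a locally Lipschitz derivative, which is onto wherever $Z(p)\in\partial\C$.

No smoothness of $\partial\C$ is required. Under either assumption $K^\circ$ is dense in $K$. Under Assumption 3 it equals $Z^{-1}(\C^\circ)$.

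\textit{Definition 1:} A \emph{strategy} maps each disturbance on $[t_0,\infty)$ to a right-continuous input, in such a way that $u(t)$ depends only on $w|_{[t_0,t)}$. The set $K$ is \emph{enforceable} for (\ref{sys}) if, for all $p_0=(t_0,x_0)\in K^\circ$, $T>t_0$ and $\varepsilon>0$, some strategy gives $\dist(p(t),K)\le\varepsilon$ on $[t_0,T]$ for every disturbance.

This is a generous benchmark. The strategy may depend on $F$, $W$, $p_0$, $T$ and $\varepsilon$, and it may violate the constraints slightly. Well-posed continuous dynamic feedbacks and arbitrary sampled feedbacks are included.

\textit{Definition 2:} A vector $\nu$ is a \emph{normal} to a closed set $S$ at $p\in S$ if $\ip{\nu}{p'-p}\le o(|p'-p|)$ as $p'\to p$ in $S$. Put
\begin{equation}
H(p,\nu)=\min_{u\in U}\max_{w\in W}\ip{\nu}{\hat F(p,u,w)}.
\end{equation}
The \emph{feasibility condition} is
\begin{equation}\label{feas}
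H(p,\nu)\le0\quad\text{for all }p\in K\text{ and all normals }\nu\text{ at }p.
\end{equation}
It holds \emph{with margin} $\mu>0$ if $0$ can be replaced by $-\mu|\nu|$.

The necessity of (\ref{feas}) is classical \cite{ks,card}. We prove it for the strategies of Definition 1.

\textit{Lemma 1:} Let $\nu$ be a normal to a closed set $S$ at $\bar p$ with $H(\bar p,\nu)>0$. Then there are $\varepsilon,\tau>0$ such that, for every $p_0\in\bar p+\varepsilon\B$ and every strategy, some disturbance gives $\dist(p(t_0+\tau),S)>\varepsilon$.

\textit{Proof.} Normalize $|\nu|=1$ and write $H(\bar p,\nu)=3a$. We first find a disturbance with
\begin{equation}\label{bad}
\ip{\nu}{\hat F(\bar p,u(t),w(t))}\ge2a\qquad\forall t\ge t_0 .
\end{equation}
Suppose that $w$ is defined and satisfies this inequality on $[t_0,t_1)$, which may be empty. Then $u(t_1)$ is determined. Continue $w$ by a constant $w_1$ with $\ip{\nu}{\hat F(\bar p,u(t_1),w_1)}\ge3a$. By right continuity of $u$, the inequality persists on a longer interval. Unions of chains of such partial disturbances are measurable, so Zorn's lemma gives (\ref{bad}).

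Choose a ball $Q$ about $\bar p$ and a constant $M\ge3a$ such that, on $Q$, we have $|\hat F|\le M$ and $\hat F$ differs from its value at $\bar p$ by at most $a$. Shrink $Q$ so that
\[
\ip{\nu}{p'-\bar p}\le\frac{a}{4M}|p'-\bar p|\qquad\forall p'\in S\cap Q.
\]
Take $\tau$ with $\bar p+2M\tau\B\subset Q$, and let $\varepsilon=a\tau/8$. Up to time $t_0+\tau$ the solution stays in $Q$ and satisfies $\ip{\nu}{\dot p}\ge a$. A point $p'$ within $\varepsilon$ of $p(t_0+\tau)$ therefore has $|p'-\bar p|\le2M\tau$ and $\ip{\nu}{p'-\bar p}\ge3a\tau/4$. It cannot belong to $S$. \hfill$\blacksquare$

\section{Approximation of the Constraint Set}\label{s3}

A controller without a model needs room to try wrong inputs. Both constructions below provide room of order $\eta$ while changing the normals of $K$ only by order $\eta$. This balance replaces a margin.

Let Assumption 2 hold, and decrease $\eta_0$ so that $\eta_0\le c/(4A)$. For $k\ge0$ put
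\begin{equation}\label{ladder}
\begin{gathered}
\eta_k=2^{-k}\eta_0,\qquad\rho_k=c\eta_k/4,\\
\Phi_k(p)=p+\eta_kX(p),\qquad K_k=\Phi_k(K).
\end{gathered}
\end{equation}
Since $A\eta_k\le1/4$, each $\Phi_k$ is a $C^1$ diffeomorphism of $\R^{1+n}$, and $K_k$ is closed.

\textit{Lemma 2:} The union of the sets $K_k$ is $K^\circ$, and
\begin{equation}\label{nest}
K_k+\rho_k\B\subset K_{k+1}\subset K,\qquad0<\rho_k\le1/4 .
\end{equation}
For each unit normal $\nu$ to $K_k$ at $q$, there is a normal $\nu'$ to $K$ at a point $p$ with $|p-q|\le\eta_k$ and $|\nu'-\nu|\le A\eta_k$.

\textit{Proof.} By (\ref{cone}), $K_k\subset K^\circ$. If $q\in K^\circ$, then $\Phi_k^{-1}(q)$ is within $\eta_k$ of $q$, so it lies in $K$ for large $k$.

Next let $p\in K$, $|e|\le\rho_k$ and $p'=\Phi_{k+1}^{-1}(\Phi_k(p)+e)$. Then $|p'-p|\le2\eta_k$ and
\[
p'=p+\eta_{k+1}X(p)+\eta_{k+1}\bigl(X(p)-X(p')\bigr)+e .
\]
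The last two terms have total norm at most $A\eta_k^2+c\eta_k/4\le c\eta_{k+1}$. Hence $p'\in K$ by (\ref{cone}), which proves (\ref{nest}).

For the last claim take $p=\Phi_k^{-1}(q)$ and $\nu'=D\Phi_k(p)^T\nu$. This is a normal by the chain rule. \hfill$\blacksquare$

Now let Assumption 3 hold, and let $\sigma(e)=\max_{z\in\C}\ip{e}{z}$. Define
\begin{equation}\label{hdef}
g(z)=\min\Bigl\{1,\ \min_{|e|=1}\frac{\sigma(e)-\ip{e}{z}}{\sigma(e)-r}\Bigr\},\qquad h=g\circ Z .
\end{equation}
The function $g$ is Lipschitz with constant $1/r$. The function $h$ is positive on $K^\circ$ and zero on $\partial K$. Comparing support functions gives
\begin{equation}\label{level}
\{g\ge\eta\}=(1-\eta)\C+\eta r\B,\qquad0\le\eta\le1 .
\end{equation}

\textit{Lemma 3:} For each bounded time interval there are $C>0$ and $h_0\in(0,1/2]$ such that the following hold at all points $p,\tilde p$ over this interval where $0<h\le h_0$.
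\begin{enumerate}[i)]
\item $h$ is $C^1$ near $p$, and $\nabla h(p)=-\kappa(p)\nu(p)$ for a vector $\nu(p)$ and a number $\kappa(p)\in[1/R,1/r]$.
\item $|\nu(p)-\nu(\tilde p)|\le C|p-\tilde p|/h(p)$.
\item There is a normal $\nu'$ to $K$ at a point $p'$ such that $1/C\le|\nu'|\le C$ and $|p-p'|+|\nu(p)-\nu'|\le Ch(p)$.
\end{enumerate}

\textit{Proof.} Let $z=Z(p)$ and $\eta=g(z)\in(0,1)$. By (\ref{level}), $z=(1-\eta)z'+\eta re'$ with $z'\in\C$ and $|e'|\le1$. A minimizer $e$ in (\ref{hdef}) satisfies
\[
\ip{e}{z}=(1-\eta)\sigma(e)+\eta r .
\]
This forces $e=e'$ and $\ip{e}{z'}=\sigma(e)$. The minimizer is thus unique, and Danskin's theorem gives $\nabla g=-e/(\sigma(e)-r)$. This proves i) with $\nu(p)=DZ(p)^Te$.

The point $z'$ is the projection of $z/(1-\eta)$ onto $\C$. So, on $\{0<g\le1/2\}$, both $z'$ and $\eta re=z-(1-\eta)z'$ are Lipschitz functions of $z$. Now ii) follows from $\eta|e-\tilde e|\le|\eta e-\tilde\eta\tilde e|+|\eta-\tilde\eta|$.

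Finally, $|z-z'|\le(R+r)\eta$. For small $h_0$, the point $p$ is close to a compact part of $\partial K$, on which $DZ$ is onto. The implicit function theorem gives $p'$ with $Z(p')=z'$ and $|p-p'|\le C\eta$. The function $\ip{e}{Z(\cdot)}$ attains its maximum over $K$ at $p'$. Hence $\nu'=DZ(p')^Te$ is a normal, and it satisfies iii). \hfill$\blacksquare$

\section{Model-Free Controller Design}\label{s4}

\subsection{Switching Controller}\label{s41}

The design applies to any closed sets $K_k$ and radii $\rho_k$ that satisfy (\ref{nest}). Let $d_k=\dist(\cdot,K_k)$. Fix a list $U_k$ of $N_k$ points of $U$ such that every point of $U$ is within $\rho_k$ of the list.

The controller stores a \emph{stage} $k$, initially the least index with $p_0\in K_k$. Time is divided into \emph{episodes}. At the start of each episode it records $a=p(t)$ and proceeds as follows.

\textit{Step 1:} If $d_k(a)\ge3\rho_k/4$, replace $k$ by $k+1$. The episode will end as soon as $|p(t)-a|=\rho_k^3$.

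\textit{Step 2 (free episode):} If $d_k(a)<\rho_k/4$, hold any input in $U$ until the episode ends.

\textit{Step 3 (guarded episode):} Otherwise choose, by any fixed rule, a point $q\in K_k$ nearest to $a$, and put $\nu=(a-q)/|a-q|$. Until the episode ends, make passes $j=0,1,2,\dots$ through the list $U_k$. In pass $j$, an input that is switched on at time $t'$ is held until
\begin{equation}\label{trial}
\ip{\nu}{p(t)-p(t')}=(j-1)\rho_k(t-t')+\frac{2^{-j-1}\rho_k^5}{N_k}.
\end{equation}
It is then rejected and the next input is switched on.

Thus $(j-1)\rho_k$ is the outward speed tolerated in pass $j$.

By induction, $d_k(a)<3\rho_k/4$ after Step 1, and $d_k<\rho_k$ throughout the episode. By (\ref{nest}), the state lies in $K_{k+1}$ during stage $k$, and every stage starts with $d_k=0$. No input is rejected once $(j-1)\rho_k\ge M$, so an episode contains finitely many switches. Its duration lies between $\rho_k^3/M$ and $\rho_k^3$. Consequently, \emph{the controller can fail only by passing through infinitely many stages in finite time.}

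\textit{Lemma 4:} Let Assumption 1 hold, and fix a bounded time interval and a stage $k$. Write $\rho=\rho_k$. Suppose that $H(q,\nu)\le\epsilon_k$ for all pairs $(q,\nu)$ used in this stage and interval. Then a guarded episode from $a$ to $a'$, of duration $\Delta$, satisfies
\begin{equation}\label{epi}
d_k(a')-d_k(a)\le(\alpha+3M\rho^2)\Delta,
\end{equation}
where $\alpha=\max\{-\rho,\ \epsilon_k+\varpi(2\rho)+\rho\}$. If the stage begins and ends within the interval, its duration is at least
\begin{equation}\label{dur}
\frac{\rho}{4\bigl((\epsilon_k)_++\varpi(2\rho)+2M\rho\bigr)} .
\end{equation}

\textit{Proof.} Let $u^*$ attain the minimum in $H(q,\nu)$, and take $\tilde u\in U_k$ within $\rho$ of $u^*$. During the episode $|p(t)-q|\le\rho$, so
\[
\ip{\nu}{\hat F(p(t),\tilde u,w)}\le\epsilon_k+\varpi(2\rho)\qquad\forall w\in W .
\]
Hence $\tilde u$ is not rejected in a pass with $(j-1)\rho\ge\epsilon_k+\varpi(2\rho)$. Every pass that is used therefore has $(j-1)\rho\le\alpha$. The last terms of (\ref{trial}), summed over all inputs and passes, give at most $\rho^5$. Thus
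\[
\ip{\nu}{a'-a}\le\alpha\Delta+\rho^5 .
\]
Put $d=d_k(a)\ge\rho/4$. From $|a'-q|^2=d^2+2d\ip{\nu}{a'-a}+\rho^6$ we obtain
\[
d_k(a')\le d+\ip{\nu}{a'-a}+\frac{\rho^6}{2d}\le d+\alpha\Delta+3\rho^5 .
\]
Since $\rho^3\le M\Delta$, this is (\ref{epi}).

The first episode of a stage is free. At the end of the last free episode, $d_k<\rho/2$. The remaining episodes are guarded and raise $d_k$ by at least $\rho/4$. Summing (\ref{epi}) and using $\rho+3M\rho^2\le2M\rho$ gives (\ref{dur}). \hfill$\blacksquare$

\textit{Remark 2:} For the sets (\ref{ladder}), a point farther than $\eta_0$ from the complement of $K$ lies in every $K_k$. If Step 2 samples a nominal controller, the design is a safety filter that intervenes only in a boundary layer of adjustable width.

\subsection{Continuous Controller with One State}\label{s42}

Let Assumption 3 hold. Choose a locally Lipschitz curve $\Gamma:[0,\infty)\to U$ and a constant $C_\Gamma$ with
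\begin{equation}\label{dense}
\dist\bigl(u,\Gamma([1,S])\bigr)\le C_\Gamma S^{-1/2}\qquad\forall u\in U,\ S\ge1 .
\end{equation}
For example, let $\Gamma$ follow a polygon through a $2^{-i}$-net of $U$ on each interval $[i,i+1]$. If $U=[-\bar u,\bar u]$, take $\Gamma(s)=\bar u\sin s$. This curve takes the place of the Nussbaum function.

With $h$ from (\ref{hdef}), the controller is
\begin{equation}\label{ctrl}
\begin{split}
b&=h(t,x)^{-2},\\
\dot\phi&=\omega(b):=b\,(\log b)\sin(\log b),\\
u&=\Gamma\bigl(b\sin^2(b+\phi)\bigr).
\end{split}
\end{equation}
It measures only the barrier value $b\ge1$. Its state $\phi$ matters only modulo $\pi$, and $\phi(t_0)$ is arbitrary.

Growth of $b$ advances the phase $\theta=b+\phi$, which sweeps the input along $\Gamma$. We show that the sweep cannot pass quickly through an input that opposes outward motion. Define the layers
\[
I_k=[b_k,\gamma b_k],\qquad b_k=e^{k\pi+\pi/6},\qquad\gamma=e^{2\pi/3}<9 .
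\]
On $I_k$ we have $(-1)^k\omega(b)\ge\frac12b\log b$.

\textit{Lemma 5:} Let the system be locally Lipschitz, let (\ref{feas}) hold, and fix a bounded time interval. For all large odd $k$, every closed-loop solution with $b\in I_k$ on a subinterval $[t_1,t_2]$ satisfies
\begin{equation}\label{gate}
b(t_2)-b(t_1)\le2\pi+\int_{t_1}^{t_2}\bigl(\pi b_k-\omega(b)\bigr)\,dt .
\end{equation}
If (\ref{feas}) holds with a margin, the same is true for all large even $k$. The threshold for $k$ depends only on $r$, $R$, $C_\Gamma$, $M$, the Lipschitz constant of $F$, the constants in Lemma 3, and the margin.

\textit{Proof.} The letter $C$ denotes positive constants that depend only on the listed quantities. Put $\eta=b_k^{-1/2}$, so that $\eta/3\le h\le\eta$ on $[t_1,t_2]$.

Call $[t_a,t_c]\subset[t_1,t_2]$ a \emph{passage} if, for some integer $i$, the phase moves from $i\pi$ to $i\pi+\pi/4$ and stays between these values. We claim that a passage lasts at least $1/b_k$.

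Suppose that it is shorter. Then $p$ moves by at most $M\eta^2$, and by Lemma 3 ii) the vector $\nu(p)$ moves by at most $C\eta$. Take $p',\nu'$ from Lemma 3 iii) for the point $p(t_a)$, and let $u^*$ attain the minimum in $H(p',\nu')$. By (\ref{dense}) there is $s^*\in[1,b_k/2]$ with $|\Gamma(s^*)-u^*|\le C\eta$.

The argument $s=b\sin^2\theta$ goes from $0$ to at least $b_k/2$ during the passage. Let $t^*$ be the first time in the passage at which $s=s^*$. On a short interval ending at $t^*$ we have $s>0$ and $|u-u^*|\le C\eta$. Almost everywhere on this interval,
\begin{equation}\label{bdot}
\dot b=2\kappa b^{3/2}\ip{\nu(p)}{\hat F}\le2\kappa b^{3/2}\bigl(H(p',\nu')+C\eta\bigr),
\end{equation}
and
\begin{equation}\label{sdot}
\frac{d}{dt}\log s=\frac{\dot b}{b}+2\dot\theta\cot\theta,\qquad\cot\theta\ge1 .
\end{equation}

For odd $k$, (\ref{feas}) and (\ref{bdot}) give $\dot b\le Cb$. Hence $\dot\theta\le Cb-\frac12b\log b$, and the derivative in (\ref{sdot}) is negative for large $k$.

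For large even $k$, the margin gives $\dot b\le-b^{3/2}/C$. Hence $\dot\theta\le-b^{3/2}/C+b\log b<0$, and the derivative is again negative.

In both cases $s>s^*$ just before $t^*$. Since $s(t_a)=0$, this contradicts the choice of $t^*$ and proves the claim.

Each interval $[i\pi,i\pi+\pi/4]$ with $\theta(t_1)\le i\pi$ and $i\pi+\pi/4\le\theta(t_2)$ yields a passage. It ends at the first visit to the upper endpoint and starts at the preceding visit to the lower one. These passages are disjoint, so there are at most $b_k(t_2-t_1)$ of them. Therefore
\[
\theta(t_2)-\theta(t_1)\le2\pi+\pi b_k(t_2-t_1).
\]
Substituting $\theta=b+\phi$ gives (\ref{gate}). \hfill$\blacksquare$

\section{Feasibility and Boundedness}\label{s5}

\textbf{Theorem 1:} Let $K$ satisfy Assumption 2. Consider the controller of Section \ref{s41} with the sets (\ref{ladder}), which depends only on $K$ and $U$. For every system (\ref{sys}) satisfying Assumption 1, the following are equivalent:
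\begin{enumerate}[i)]
\item $K$ is enforceable.
\item The feasibility condition (\ref{feas}) holds.
\item For every $p_0\in K^\circ$ and every disturbance, the closed-loop solution exists on $[t_0,\infty)$, stays in $K^\circ$, and has finitely many switches on each bounded interval.
\end{enumerate}
If (\ref{feas}) holds with a margin, and one pair $M,\varpi$ is valid on all of $K$, then each solution stays a positive distance from $\partial K$ and has a bounded number of switches per unit time.

\textbf{Proof of i)$\Rightarrow$ii).} Apply Lemma 1 to $S=K$, using the density of $K^\circ$ in $K$.

\textbf{Proof of ii)$\Rightarrow$iii).} By Section \ref{s41}, it is enough to exclude infinitely many stages in a bounded interval. Let $(q,\nu)$ be used in stage $k$. Since $q$ is a nearest point to $a$,
\[
2\ip{a-q}{p'-q}\le|p'-q|^2\qquad\forall p'\in K_k .
\]
So $\nu$ is a normal to $K_k$ at $q$. With $p,\nu'$ from Lemma 2,
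\begin{equation}\label{defect}
H(q,\nu)\le H(p,\nu')+MA\eta_k+\varpi(\eta_k).
\end{equation}
By (\ref{feas}), Lemma 4 applies with $\epsilon_k=MA\eta_k+\varpi(\eta_k)$. Since $2\rho_k\le\eta_k$, a completed stage $k$ lasts at least
\begin{equation}\label{series}
\frac{c}{32}\,\frac{\eta_k}{\varpi(\eta_k)+MA\eta_k}\ge\frac{c}{64}\min\Bigl\{\frac{\eta_k}{\varpi(\eta_k)},\frac1{MA}\Bigr\}.
\end{equation}
Now $\eta_k/\varpi(\eta_k)\ge\int_{\eta_k}^{2\eta_k}dr/\varpi(r)$. By (\ref{osg}), the bounds (\ref{series}) have infinite sum. Only finitely many stages fit into the interval.

\textbf{Proof of iii)$\Rightarrow$i).} The closed-loop input is right-continuous, and $u(t)$ is determined by $w|_{[t_0,t)}$. It defines a strategy.

\textbf{Proof of the last statement.} In (\ref{defect}) we have $|\nu'|\ge3/4$, so $H(p,\nu')\le-3\mu/4$. Also $\varpi(0+)=0$ by (\ref{osg}). For all large $k$, independently of time, we may take $\epsilon_k=-\mu/2$, and then $\alpha=-\rho_k$ and $3M\rho_k\le1$. By (\ref{epi}), guarded episodes do not increase $d_k$, so such a stage never ends.

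The stage is thus bounded by some $\bar k$. The state remains in $K_{\bar k+1}$, at distance at least $\rho_{\bar k+1}$ from $\partial K$. The episode durations are bounded below, and the number of switches per episode is bounded above. \hfill$\blacksquare$

In particular, if $K$ is enforceable for each member of an arbitrary family of such systems, then one controller enforces it for the whole family. No input value has to be good for two members at once.

The boundary regularity is not needed when the designer has a function with the dynamic programming property of a value function.

\textbf{Corollary 1:} Let $V:\R^{1+n}\to\R$ be uniformly continuous, with sublevel sets that are bounded over bounded time intervals. For each $\varepsilon>0$ there is a controller, depending only on $V$, $U$ and $\varepsilon$, with the following property. Suppose that (\ref{sys}) is locally Lipschitz and that, for all $p_0$, $T$ and $\varepsilon'>0$, some strategy guarantees $V(p(t))\le V(p_0)+\varepsilon'$ on $[t_0,T]$. Then, for every $p_0$ and every disturbance, the controller gives $V(p(t))<V(p_0)+\varepsilon$ for all $t\ge t_0$.

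\textbf{Proof.} Take $K=\{V\le V(p_0)+\varepsilon\}$ and
\[
K_k=\{V\le V(p_0)+(1-2^{-k})\varepsilon\}.
\]
Uniform continuity gives radii for which (\ref{nest}) holds. By the hypothesis and compactness, a solution from any point of $K_k$ can be kept arbitrarily close to $K_k$ on any bounded interval. Lemma 1 then shows that Lemma 4 applies with $\epsilon_k=0$. If $L$ is a Lipschitz constant over the interval considered, (\ref{dur}) is at least $1/(8L+8M)$ for every $k$. So the stages cannot accumulate. \hfill$\blacksquare$

\textbf{Theorem 2:} Let Assumption 3 hold. For every locally Lipschitz system (\ref{sys}), the following are equivalent:
\begin{enumerate}[i)]
\item $K$ is enforceable.
\item The feasibility condition (\ref{feas}) holds.
\item Under (\ref{ctrl}), for every $p_0\in K^\circ$, every $\phi(t_0)$ and every disturbance, the solution exists on $[t_0,\infty)$ and stays in $K^\circ$.
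\end{enumerate}
Suppose that (\ref{feas}) holds with a margin, and that $M$, the Lipschitz constant of $F$ and the constants in Lemma 3 are independent of the time interval, as they are for data with a common period. Then $b$ and $\dot u$ are bounded along each solution.

\textbf{Proof.} The implications iii)$\Rightarrow$i)$\Rightarrow$ii) follow as in Theorem 1. Assume ii). The closed loop is locally Lipschitz in $(x,\phi)$, so it has a unique maximal solution. If its interval of existence is bounded, then $b$ is unbounded, since otherwise $(p,\phi)$ stays in a compact subset of $K^\circ\times\R$. So $b$ crosses every sufficiently high layer upward, on disjoint time intervals.

On $I_k$ we have $|\omega|\le\gamma b_k(k+1)\pi$. By (\ref{gate}), crossing $I_k$ for large odd $k$ takes at least
\[
\frac{(\gamma-1)b_k-2\pi}{\pi b_k\bigl(1+\gamma(k+1)\bigr)} .
\]
These numbers are of order $1/k$, so their sum is infinite. This contradiction proves iii).

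For the last statement take a large even $k$ with $b_k>b(t_0)$. On $I_k$ we have $\omega\ge\pi b_k$. By (\ref{gate}), $b$ rises by at most $2\pi$ while it stays in $I_k$, which is less than the width of the layer. Hence $b<\gamma b_k$ for all time. Then $\dot\phi$ is bounded. So is $\dot b$, provided that the time-independent constants are understood to include a bound for $DZ$ on $K$. The bound for $\dot u$ follows because $\Gamma$ is Lipschitz on $[0,\gamma b_k]$. \hfill$\blacksquare$

To be explicit, the bound for $b$ needs only the constants listed in the theorem. The bound for $\dot u$ also needs $DZ$ to be bounded on $K$, which is automatic for periodic data.

\textbf{Theorem 3:} In each of the following cases there are a set $K$, an input set $U$ and two systems without disturbance such that each system can be kept in $K$ for all time from every point of $K^\circ$, but from some point of $K^\circ$ no single well-posed deterministic state feedback, with any memory, keeps both in $K$.
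\begin{enumerate}[i)]
\item $K$ satisfies Assumption 2, and the systems locally have a multiple of $\varpi$ as modulus. Here $\varpi$ is any given continuous, concave, nondecreasing function with $\varpi(0)=0$ and $\int_0^1dr/\varpi(r)<\infty$.
\item The systems are locally Lipschitz, and $\partial K$ is locally a H\"older graph with any given exponent in $(0,1)$.
\end{enumerate}

\textbf{Proof i).} Let $K=\R\times[0,1]$, $U=[-1,1]$ and $T=\int_0^1dr/\varpi(r)$. Consider
\[
\dot x=-\varpi(x_+)-(t-T)_+(1\mp u).
\]
The claim on the modulus follows from concavity. Forward solutions are unique because the right side is nonincreasing in $x$. The input $u=\pm1$ keeps the respective system in $K$.

Start from $x(0)=1/2$. On $[0,T]$ the solution is the same for both systems and all inputs, and $x(T)=0$. To stay in $K$ afterwards, we need $x\equiv0$ and $u=\pm1$ almost everywhere. A common feedback would see the same trajectory in both cases and would have to produce opposite inputs.

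\textbf{Proof ii).} Let the exponent be $1/q$ with $q>1$. Take $U=[0,1]\times[-1,1]$ and
\[
K=\R\times\{x\in\R^2:\ 0\le x_2\le1,\ |x_1|\le x_2^q\}.
\]
Put $N=\max\{1,1/(q-1)\}$ and $\tau(t)=\min\{1,(1-t)_+\}$. Define
\[
\lambda(t)=\frac{2\tau(t)}{3(N+1)},\qquad m(t)=m_0\tau(t)^N,
\]
with $m_0>0$ so small that $m\le\lambda$ and $2qm^{q-1}\le\lambda$. Let $E=(\min\{x_2,\,m-x_2\})_+$. The two systems are
\begin{equation}\label{cusp}
\dot x_1=E-\lambda u_1,\qquad\dot x_2=-u_1-(t-1)_+(1\mp u_2).
\end{equation}

An interior point has $x_1=\xi x_2^q$ with $|\xi|<1$. Use $u_2=\pm1$. Use $u_1=E/(\lambda-q\xi x_2^{q-1})$ where $E>0$, and $u_1=0$ elsewhere. Where $E>0$ we have $x_2<m$, so the denominator is at least $\lambda/2$ and $0\le u_1\le2E/\lambda\le1$. This input preserves the relation $x_1=\xi x_2^q$. It keeps $x_2$ nonincreasing, and positive for $t<1$ because $u_1\le2x_2/\lambda$. For $t\ge1$ the state is constant. So each system can be kept in $K$.

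Now take any solution in $K$ with $x(0)=(0,m_0/5)$, and let $G=\lambda x_2-x_1$. On $[0,1)$ we have $\dot G=\dot\lambda x_2-E\le-E$, whatever the input is. As long as $x_2\le m/2$, we have $E=x_2$ and $|x_1|\le\lambda x_2/2$. Therefore
\[
\tfrac12\lambda x_2\le G\le\tfrac32\lambda x_2,\qquad\dot G\le-(N+1)G/\tau .
\]
This gives $G\le G(0)\tau^{N+1}$, and hence $x_2\le2m/5$. So the condition $x_2\le m/2$ persists on $[0,1)$, and $x(1)=0$.

The two systems coincide up to $t=1$. To stay in $K$ afterwards, we need $x\equiv0$ and $u_2=\pm1$ almost everywhere. The conclusion follows as in part i). \hfill$\blacksquare$

\textit{Remark 3:} Discontinuity cannot be avoided in Theorem 1. Take $\dot x=u$, $|u|\le1$, and $K=\{\min\{t,1\}\le|x|\le2\}$. This set has Lipschitz boundary and is enforceable. Safe solutions from $x(-1/2)=\pm1$ have $\pm x(1)\ge1$, and no safe solution has $|x(1)|<1$. So $x(1)$ cannot depend continuously on the initial state.

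\textit{Remark 4:} It matters that $K$ is enforceable from \emph{every} interior point. Let $\chi\ge0$ be smooth, supported in $[0,1]$, with integral $1$. Consider $\dot x=\chi(t)u\pm\frac32\chi(t-1)$ with $|u|\le1$ and $|x|\le1$. Each system can be kept safe from $x(0)=0$. But one needs $x(1)\le-1/2$, the other needs $x(1)\ge1/2$, and they are identical until $t=1$.

\section{Example and Discussion}\label{s6}

The class studied in \cite{mv} is
\begin{equation}\label{chain}
\dot x_i=x_{i+1}+d_i\ \ (i<n),\qquad\dot x_n=f+\beta u+d_n .
\end{equation}
We impose $|u|\le\bar u$ and let $d$ be measurable with values in a compact set $W$. Both $f$ and $\beta$ may be unknown locally Lipschitz functions of $(t,x)$.

As in backstepping, choose virtual controls $v_{i-1}(t,x_1,\dots,x_{i-1})$ and bounds $\psi_i(t)>0$, all with locally Lipschitz derivatives. Put
\[
z_i=x_i-v_{i-1},\qquad Z_i=z_i/\psi_i,\qquad\C=[-1,1]^n,\qquad r=\tfrac12 .
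\]
The Jacobian of $Z$ in $x$ is triangular and invertible, so Assumption 3 holds for the BLF set $K=\{|z_i|\le\psi_i\ \forall i\}$. By (\ref{level}), $h=1$ if $|Z|\le1/2$. At other interior points, $h$ is the root in $(0,1)$ of
\[
\sum_{i=1}^n(|Z_i|-1+h)_+^2=h^2/4 .
\]

\textbf{Corollary 2:} The controller (\ref{ctrl}), with $\Gamma(s)=\bar u\sin s$, preserves the inequalities $|z_i|<\psi_i$ for all interior initial points and all disturbances if and only if the following holds. For each $i$, each $\varsigma=\pm1$, each point of $K$ with $z_i=\varsigma\psi_i$, and all $d\in W$,
\begin{align}
\varsigma(x_{i+1}+d_i-\dot v_{i-1})&\le\dot\psi_i&&(i<n),\label{f1}\\
\varsigma(f+d_n-\dot v_{n-1})&\le\dot\psi_n+|\beta|\bar u&&(i=n).\label{f2}
\end{align}
Here $\dot v_{i-1}$ is the derivative along (\ref{chain}). If this condition fails, $K$ is not enforceable even when $f$ and $\beta$ are known.

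\textbf{Proof.} Since $(t,Z)$ are $C^1$ coordinates, the normals to $K$ are the nonnegative combinations of the vectors $\varsigma\nabla Z_i$ of the active faces. For one such vector, (\ref{feas}) is (\ref{f1}) or (\ref{f2}). The input enters only $\dot Z_n$, so an input that serves the $n$th face also serves every combination. Now apply Theorem 2. \hfill$\blacksquare$

Consider the example of \cite{mv}. It has $n=2$, $f=-5x_1^3-2x_2$, $x(0)=0$, disturbances bounded by $0.2$, and desired output $\sin t$. Both state bounds decrease to $1.1$. Take
\begin{gather*}
v_0=0.88\,(1-e^{-|t|})\sin|t|,\qquad v_1=\dot v_0-7z_1,\\
\psi_1=0.03,\qquad\psi_2=0.01 .
\end{gather*}
Then $z(0)=0$, $|v_0|\le0.88$, $|\dot v_0|\le0.88$ and $|\ddot v_0|\le0.88\sqrt5<1.97$. On $K$ we have $|x_1|\le0.91$ and $|x_2|\le1.1$, so both state constraints hold there.

Since $\dot z_1=-7z_1+z_2+d_1$, condition (\ref{f1}) reads
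\[
-0.21+0.01+0.2\le0 .
\]
It holds with equality, so there is no margin. On $K$ we also have $|f|<5.97$ and $|\dot v_1|<1.97+7(0.42)=4.91$. Hence (\ref{f2}) holds whenever $|\beta|\bar u\ge11.1$, for either sign of $\beta$. In that case, for all $t\ge0$ and all admissible disturbances, the controller satisfies the state and input constraints and gives
\[
|x_1(t)-\sin t|<0.15+0.88e^{-t}.
\]
The function $f$ was used only to check feasibility. It does not appear in the controller.

These conclusions are analytical, and no simulation is reported. The controllers assume exact measurements and an ideal actuator. Without a margin, the state may approach the boundary as $t\to\infty$, and the switching or oscillation rate may grow without bound. The designer must also supply the set $K$, or the function $V$ of Corollary 1. Remark 4 shows that feasibility from the initial state alone is not enough.

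\section{Conclusion}\label{s7}

For compact input and disturbance sets, a uniformly Lipschitz constraint set and an Osgood system, the feasibility condition of the known system is also the feasibility condition of the unknown one. A single switching controller attains it, including the case of equality. The result fails for concave non-Osgood moduli and for H\"older boundaries. For locally Lipschitz systems, convex input sets and the sets used in BLF backstepping, one controller state and one measured barrier value suffice.

\end{document}
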